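\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Net}{\mathcal N}
\newcommand{\Risk}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
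\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\sffamily\bfseries Minimax Rates for Multitask Learning\\ with Nonlinear Output Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A relation among the outputs of several tasks should reduce the number of labels needed to learn them. For linear models and relations, the saving follows from counting dimensions. We determine the minimax saving, up to universal constants, when neither is linear. Let $T$ tasks share an input distribution and a hypothesis class of pseudo-dimension $d$, let their joint output lie in a set of VC dimension $k$, and let each of $n$ examples be labelled for one task. For Lipschitz losses, with $d\ge25$ and $k\ge2$, the minimax excess risk is of order $\sqrt{dk/n}\,\log(e\min\{T/k,\,n/dk\})$. Hence arbitrarily many tasks can be learned at nearly the cost of $k$, and the price of nonlinearity is exactly one logarithm. We also find the minimax rate for least squares, where the price is polynomial, and show that an unknown Boolean relation can be learned at an additive cost independent of $d$.
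\end{abstract}

\section{Introduction}

The aim of multitask learning (MTL) is to let labels collected for one problem serve many others. Its theory is most developed for tasks that are coupled linearly \cite{evgeniou} or that share a representation from a prescribed family \cite{baxter,maurer,aliakbarpour}. In these cases one can usually count the parameters that the tasks have in common.

Prior knowledge often has another form. Pairwise preferences are transitive, quantiles do not cross, and the torques of a robot obey physical equations. Such knowledge says which output vectors are possible and says nothing about how the predictors are parametrized. Ciliberto, Rudi, Rosasco and Pontil \cite{ciliberto} modelled it by requiring the $T$ outputs to lie in a set $\C\subseteq\R^T$. They gave a consistent kernel estimator and began the study of the statistical benefit of the constraint. Their bound depends on $\C$ through a factor measuring its size, and decreases with the number of examples \emph{per task}.

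We ask how many labels a nonlinear relation saves, when each task is modelled in a general hypothesis class. Parameter counting does not answer this question. The constrained class can have VC dimension of order $T$ under very restrictive relations, and empirical risk minimization over it can fail completely. The closest results come from learning in product spaces \cite{livni,coregliano,holzman}. For Boolean outputs they yield a rate of about $n^{-1/4}$, independent of $T$, against a lower bound of order $n^{-1/2}$.

Our main contribution is the minimax rate in all four parameters: the total sample size $n$, the number of tasks $T$, the dimension $d$ of the hypothesis class, and the dimension $k$ of the relation. Up to universal constants it is
\[
 \sqrt{\frac{dk}{n}}\;\log\Big(e\min\Big\{\frac Tk,\frac n{dk}\Big\}\Big)
 \qquad\text{and}\qquad
 \min\Big\{\sqrt{\frac{dk}{n}\log\frac{en}{dk}},\ \frac{dT}{n}\log\frac{en}{dk}\Big\}
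\]
for Lipschitz losses and for well-specified least squares, respectively. One estimator, which satisfies the constraint exactly, attains both rates. It succeeds even when most tasks have no example. The first rate rests on two new ingredients: an entropy inequality that controls all scales of the problem together, and a hard instance built from lines over the $2$-adic integers.

\section{Problem Formulation}\label{sec:problem}

Let $\Hc$ be a class of measurable functions $\X\to[0,1]$, taken countable to avoid questions of measurability. A \emph{relation} is any set $\C\subseteq[0,1]^T$, for instance the solution set of a system of nonlinear equations. The constrained class, assumed nonempty, is
\[
 \F=\{f=(f_1,\dots,f_T)\in\Hc^T\ :\ f(x)\in\C\text{ for all }x\in\X\}.
\]
As in the analysis of \cite{ciliberto}, the tasks have distributions $\rho_t(x,y)=\rho_t(y|x)\rho_\X(x)$ on $\X\times\Y$ with a common, unknown marginal $\rho_\X$. We observe $n$ independent examples $(x_i,t_i,y_i)$, where $t_i$ is uniform on $[T]=\{1,\dots,T\}$ and $(x_i,y_i)\sim\rho_{t_i}$. For a loss $\ell:[0,1]\times\Y\to[0,1]$, the expected and empirical risks are
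\[
 \Risk(f)=\frac1T\sum_{t=1}^T\int\ell(f_t(x),y)\,d\rho_t(x,y),\qquad
 \widehat\Risk(f)=\frac1n\sum_{i=1}^n\ell(f_{t_i}(x_i),y_i).
\]
We call $\ell$ \emph{Lipschitz} if it is $1$-Lipschitz in its first argument. This includes classification, through $\ell(a,y)=|a-y|$ with $y\in\{0,1\}$. The excess risk of an estimator $\widehat f$ is $\E\,\Risk(\widehat f)-\inf_\F\Risk$.

\begin{definition}[Dimensions]
The \emph{pseudo-dimension} of $\Hc$ is the VC dimension of the sets $\{(x,s):h(x)>s\}$, $h\in\Hc$. The \emph{dimension} of a relation $\C$ is the largest VC dimension, over levels $s\in\R$, of the family of sets $\{t\in[T]:c_t>s\}$, $c\in\C$.
\end{definition}

The second quantity is the $V$-dimension of \cite{alon}. It is at most the pseudo-dimension of $\C$ and equals the VC dimension when $\C$ is Boolean. Throughout, $\Hc$ has pseudo-dimension at most $d\ge1$, the relation has dimension at most $k$, where $1\le k\le T$, and $n\ge dk$. The notation $\lesssim$ hides universal constants only.

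\begin{example}[Relations of Small Dimension]\label{ex:relations}
Subsets of a $k$-dimensional linear space have dimension at most $k$, as do vectors with at most $k$ nonzero entries. Ordered outputs $c_1\le\dots\le c_T$ have dimension $1$. The image of a polynomial map of degree $p$ in $Q$ variables has dimension $O(Q\log(p+1))$ \cite[Ch.~8]{anthony}. Rankings of $m$ documents, encoded by $T=\binom m2$ pairwise comparisons, have dimension at most $m-1$, because a shattered set of pairs cannot contain a cycle.
\end{example}

\begin{remark}[The Common Marginal]
Some link between the input distributions is necessary. Suppose the tasks are supported on disjoint sets of $d$ points. Let $\Hc$ contain the indicators of all sets of at most $d$ points, and let $\C$ allow at most one nonzero output. Then $k=1$, yet every task can label its own support freely, so the relation saves nothing.
\end{remark}

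\subsection{Background: VC Classes}

We use four standard facts about a countable class $\A$ of sets, or Boolean functions, of VC dimension at most $d$.
\begin{itemize}
\item[(F1)] On $m\ge d$ points, $\A$ has at most $\binom m{\le d}\le(em/d)^d$ traces \cite[Ch.~3]{anthony}.
\item[(F2)] If $\A\subseteq\{0,1\}^S$ with $S$ finite, the graph joining elements of $\A$ at Hamming distance one has an orientation with all out-degrees at most $d$ \cite{hlw,haussler}.
\item[(F3)] The Rademacher average of $\A$ on $n\ge d$ points is $\lesssim\sqrt{d/n}$. If $P_n$ is the empirical measure of $n$ independent draws from $P$, then $\E\sup_{A\in\A}(P(A)-2P_n(A))\lesssim d\log(en/d)/n$ \cite[Secs.~3 and 5.1]{bbl}.
\item[(F4)] For $0<\alpha\le1$, an $\alpha$-separated subset of $\A$ in $L^1(P)$ has at most $e(d+1)(2e/\alpha)^d$ elements \cite{haussler}.
\end{itemize}

\section{An Estimator for Nonlinear MTL}\label{sec:estimator}

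We first show why minimizing the empirical risk under the constraint is not enough. We then define the estimator and extend it to unknown relations.

\subsection{Constrained Empirical Risk Minimization}

The following example adapts the permutation graphs of \cite{holzman}.

\begin{example}[Every Empirical Minimizer Fails]
Let $\X=[T]$ carry the uniform distribution. Let both $\Hc$ and $\C$ consist of the zero vector and the Boolean vectors with at most one zero, so that we can take $d=k=2$. Use the absolute loss and independent Bernoulli$(1/3)$ labels. The zero predictor has risk $1/3$. Any other element of $\F$ equals one on at least $(T-1)^2$ pairs $(x,t)$, so its risk tends to $2/3$ as $T\to\infty$.

For fixed $n$, with probability tending to one, no input and no task is sampled twice. The predictor that vanishes exactly at the sampled pairs with label zero then belongs to $\F$ and fits the data perfectly. Unless all labels are zero, every empirical minimizer is therefore nonzero.
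\end{example}

\subsection{Minimization over a Net}\label{sec:net}

The predictors that overfit above are almost identical when compared on all tasks. That comparison needs no labels. Identify $f\in\F$ with the $n\times T$ matrix $f(i,t)=f_t(x_i)$, and write
\[
 \|g\|_p^p=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T|g(i,t)|^p .
\]
For $\delta\in(0,1]$, let $\Net_\delta$ be a maximal subset of $\F$ with pairwise $\|\cdot\|_1$-distances greater than $\delta$, chosen greedily along a fixed enumeration of $\F$. It depends on the data only through $x_1,\dots,x_n$, and every element of $\F$ is within $\delta$ of it. Our estimator is
\begin{equation}\label{eq:estimator}
 \widehat f_\delta\in\argmin_{f\in\Net_\delta}\ \widehat\Risk(f).
\end{equation}
Minimization over an empirical cover is a classical device \cite{buescher}. Here the cover is built on all $nT$ pairs, of which only $n$ are labelled.

The net is small because a matrix in $\F$ is nearly determined by a random submatrix. To state this, fix $\A\subseteq\{0,1\}^n$ and $\B\subseteq\{0,1\}^T$ of VC dimensions at most $d$ and $k$. Call a Boolean matrix \emph{admissible} if its columns lie in $\A$ and its rows in $\B$. Given the inputs and a level $s$, the matrices $\one[f>s]$, $f\in\F$, are all admissible for one such pair $(\A,\B)$. Let $W$ consist of independent uniform indices $\xi_1,\xi_2,\ldots\in[n]$ and $\tau_1,\tau_2,\ldots\in[T]$, and define the nested \emph{grids}
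\[
 G_j(F)=\big(F(\xi_i,\tau_l)\big)_{i\le d2^j,\ l\le k2^j},\qquad j\ge0 .
\]
The grids are used only in the analysis.

\begin{proposition}[Reconstruction from a Grid]\label{prop:grid}
For each $j\ge0$ there is a map $R_j$ into Boolean matrices, depending only on $\A,\B,d,k$, such that every admissible $F$ satisfies
\[
 \E_W\|R_j(G_j(F),W)-F\|_1\le180\cdot2^{-j}.
\]
\end{proposition}

\begin{proposition}[Size of the Net]\label{prop:net}
For all inputs and all $\delta\in(0,1]$,
\[
 \log|\Net_\delta|\lesssim d\,\min\{T,k/\delta\}\,\log(e/\delta).
\]
\end{proposition}

\subsection{Extensions: Learning $\C$}\label{sec:unknown}

Suppose that $\Hc$ is Boolean and the relation is unknown. For an integer $K$, consider all candidate relations
\begin{equation}\label{eq:candidates}
 \{(c_{\sigma(1)},\dots,c_{\sigma(T)}):c\in\C_0\},
\end{equation}
where $\sigma:[T]\to[K]$ is arbitrary and $\C_0\subseteq\{0,1\}^K$ has VC dimension at most $k$. For each candidate whose constrained class is nonempty, compute \eqref{eq:estimator} on the first half of the sample. Return the resulting predictor with the least empirical risk on the second half.

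\section{Minimax Properties of MTL with Nonlinear Constraints}\label{sec:theory}

We now state the main results. All proofs are in the Appendix. Put
\[
 \Lambda=\log\Big(e\min\Big\{\frac Tk,\frac n{dk}\Big\}\Big),\qquad \Gamma=\log\frac{en}{dk}.
\]
Chaining with Proposition~\ref{prop:net} alone leads to a factor $\Lambda^{3/2}$, which is too large. The logarithm in that proposition cannot be removed, as permutation matrices show. The next inequality says that, for any one distribution on matrices, it disappears on average over the scales. We write $\Ent$ for Shannon entropy in nats.

\begin{theorem}[Entropy Inequality]\label{thm:entropy}
Let $F$ be a random admissible matrix, independent of $W$. For every $L\ge0$,
\[
 \sum_{j=0}^L2^{-j}\,\Ent\big(G_j(F)\mid W\big)\le4dk\,(L+1).
\]
\end{theorem}

We apply this inequality to the level sets of the estimator itself, and chain along their conditional expectations given the grids.

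\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\ell$ be Lipschitz and $\delta=\sqrt{dk/n}$. For all task distributions with a common marginal,
\[
 \E\,\Risk(\widehat f_\delta)-\inf_{f\in\F}\Risk(f)\ \lesssim\ \sqrt{\frac{dk}n}\ \Lambda .
\]
\end{theorem}

The full logarithm is necessary. This remains so for learners that know the marginal and may violate the constraint, and for problems with no misspecification.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge25$, $2\le k\le T$ and $n\ge dk$. Let $\ell(a,y)=|a-y|$ with $y\in\{0,1\}$. There are a finite set $\X$ and Boolean $\Hc$ and $\C$, of dimensions at most $d$ and $k$, with the following property. For every, possibly randomized, estimator $\widehat f:\X\to[0,1]^T$ there are task distributions with uniform marginal such that some $f^*\in\F$ is Bayes optimal for every task and
\[
 \E\,\Risk(\widehat f)-\Risk(f^*)\ \gtrsim\ \sqrt{\frac{dk}n}\ \Lambda .
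\]
\end{theorem}

The proof places a barely detectable signal at each of about $\Lambda$ scales. The difficulty is that the fine scales tend to reveal the coarse ones. We prevent this by partitioning the inputs along $2$-adic lines. If two instances choose different slopes at some scale, all their signals below that point are orthogonal. Nevertheless, the resulting hypothesis class has bounded VC dimension.

The same estimator, with another radius, is optimal for least squares.

\begin{theorem}[Least Squares]\label{thm:square}
Let $\ell(a,y)=(a-y)^2$ with $y\in[0,1]$, and put
\[
 \delta=\min\Big\{\sqrt{\frac{dk\,\Gamma}n},\ \frac{dT\,\Gamma}n\Big\}.
\]
If the regression function $f^*_t(x)=\int y\,d\rho_t(y|x)$ belongs to $\F$, then $\E\,\Risk(\widehat f_\delta)-\Risk(f^*)\lesssim\delta$. Conversely, for all $d\ge1$, $1\le k\le T$ and $n\ge dk$, there are $\X,\Hc,\C$ of dimensions at most $d$ and $k$ such that every estimator has excess risk $\gtrsim\delta$ for some task distributions with uniform marginal and $f^*\in\F$.
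\end{theorem}

Finally, the relation need not be known. For Boolean $\Hc$, let $\F_{k,k^*}$ be the set of all $f\in\Hc^T$ whose range $f(\X)$ has VC dimension at most $k$ and whose set of tasks $\{f_1,\dots,f_T\}$ has VC dimension at most $k^*$. This is a nonlinear counterpart of a rank constraint. The second condition follows from the first when $k^*\ge2^{k+1}$ \cite{assouad}.

\begin{corollary}[Unknown Relations]\label{cor:unknown}
Let $\ell$ be Lipschitz, $n\ge2dk$, $k^*\ge1$ and $0<\alpha\le1/2$. For a suitable $K$ and radius, the estimator of Section~\ref{sec:unknown} satisfies
\[
 \E\,\Risk(\widehat f)-\inf_{f\in\F_{k,k^*}}\Risk(f)\ \lesssim\
 \alpha+\sqrt{\frac{dk\Lambda^2+Tk^*\log(1/\alpha)+\alpha^{-Ckk^*}}{n}},
\]
where $C$ is a universal constant.
\end{corollary}

\noindent{\bf Benefits and Price of Nonlinear Relations.} Unrelated tasks are learned at rate $\sqrt{dT/n}$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, a relation of dimension $k$ replaces $T$ by the effective number of tasks $k\Lambda^2$, and in general by nothing smaller. For rankings of $m$ documents, the $\binom m2$ comparisons thus cost no more than $O(m\log^2m)$ unrelated tasks, whatever class is used to compare two documents.

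If $\Hc$ and $\C$ lie in linear spaces of dimensions $d$ and $k$, then $\F$ lies in a linear space of dimension $dk$. The rate is then $\sqrt{dk/n}$ for Lipschitz losses and, up to a logarithm, $dk/n$ for least squares. Nonlinearity therefore costs exactly the factor $\Lambda$ in the first case. In the second case, when there are many tasks, it changes the exponent of $n$ from $1$ to $1/2$.

\section{Connection to Previous Work: MTL and Product Spaces}

The estimator of \cite{ciliberto} fits each task separately by kernel ridge regression and imposes the relation when predicting. With $n/T$ examples per task, its excess risk bound is of order $q\,(T/n)^{1/4}\log T$. For the square loss, the factor $q$ is the same for a sphere and for the solid ball, so it does not detect the equation defining the sphere. Our bounds depend on the structure of the relation and remain informative for $n\ll T$. They do not subsume that result, which allows infinite-dimensional kernels and has an efficient training step. Hard constraints on the joint predictions of several tasks have also been studied online \cite{lugosi}.

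Distribution-free analyses of MTL are governed by the capacity of the joint class \cite{baxter,aliakbarpour}. For halfspaces over a shared $k$-dimensional linear representation, its VC dimension is $\Theta(dk+kT)$ when $T>k$ \cite{aliakbarpour}. Corollary~\ref{cor:unknown} has the same shape in $d$ and $T$, without a prescribed family of representations or relations. It uses a common marginal and has an additional term, which can be large but depends on neither $d$ nor $T$.

Families of sets with bounded VC dimension along each axis appear in the work of Livni and Mansour \cite{livni}, Coregliano and Malliaris \cite{coregliano}, and Holzman, Moran and Shlimovich \cite{holzman}. The learners of \cite{coregliano} see the labels of an entire grid, whereas we see one label per input. The closest work is \cite{holzman}, which treats uniform estimation from independent points, and the idea of discretizing the class by its traces on a random grid appears there. Write $g=\max\{d,k\}$. For two factors and densities bounded with respect to a product measure, which is the case needed to handle labels, their sample complexity bounds at accuracy $\alpha$ are $\widetilde O(g^2/\alpha^4)$ and $\Omega(g/\alpha^2)$. For the learning problem and small $\alpha$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
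\[
 \Theta\Big(\frac{dk}{\alpha^2}\,\log^2\big(e\min\{T/k,1/\alpha\}\big)\Big).
\]

Several tools in the proofs are known. Lemma~\ref{lem:predict} is a weak form of the guarantees for agnostic prediction in \cite{mathiasen}; we give a short proof by the one-inclusion method \cite{hlw,long}. Lemma~\ref{lem:select} and its use in chaining follow \cite{russo,asadi}. Lemma~\ref{lem:moment} is the second moment method in the form used for estimation in \cite{banks}. General bounds on the VC density of $p$-adic families are proved in \cite{aschenbrenner}; we need only an elementary case. The accumulation of equal contributions from many scales in two dimensions is familiar from grid matching \cite{leighton}.

\section{Discussion}

We determined the minimax rates of MTL under a nonlinear output relation, for Lipschitz losses and for well-specified least squares. The rates are worst-case over classes and relations of given dimensions, and particular pairs can be easier. For Lipschitz losses with $d<25$ or $k=1$, we have not determined the exact logarithmic factor. The estimator searches a net that can be exponentially large. A natural next question is whether its rate can be reached efficiently for structured relations such as those of Example~\ref{ex:relations}.

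\newpage
\appendix
\section*{Appendix}

Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bounds. The two can be read independently.

\section{Analysis of the Estimator}\label{app:upper}

\subsection{Reconstruction from a Grid}

We reconstruct columns first and rows second. The first step makes errors, so the second needs a prediction rule that tolerates targets outside its class.

\begin{lemma}\label{lem:predict}
Let $V$ be finite and let $\B\subseteq\{0,1\}^V$ be nonempty, of VC dimension at most $k$, where $k\ge1$. There is a deterministic rule that, for every $\zeta\in\{0,1\}^V$ and independent uniform $v_0,\dots,v_m\in V$, predicts $\zeta(v_0)$ from $v_0$ and $(v_l,\zeta(v_l))_{l=1}^m$ with error probability at most
\[
 \frac{15k}{m+1}+10\min_{b\in\B}\Prob\big(b(v_0)\ne\zeta(v_0)\big).
\]
\end{lemma}

\begin{proof}
Fix $S\subseteq V$. For $z\in\{0,1\}^S$ let $r(z)$ be the Hamming distance from $z$ to $\B|_S$, and let $B_r=\{z:r(z)\le r\}$. If $B_r$ shatters $D\ge k+r$ points, (F1) gives
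\[
 2^D\le\binom D{\le k}\binom D{\le r}\le\binom{2D}{\le k+r}\le\Big(\frac{2eD}{k+r}\Big)^{k+r}.
\]
Since $2^x>2ex$ for $x\ge5$, the VC dimension of $B_r$ is at most $5(k+r)$. Orient each $B_r$ by (F2). Give each edge $\{z,z'\}$ of the cube $\{0,1\}^S$ its orientation in $B_{\max\{r(z),r(z')\}}$. This maximum is $r(z)$ or $r(z)+1$, so the out-degree of $z$ is at most
\[
 5(k+r(z))+5(k+r(z)+1)\le15k+10r(z).
\]

The rule is as follows. If $v_0$ occurs among $v_1,\dots,v_m$, copy its label. Otherwise the known labels specify an edge of the cube on $S=\{v_0,\dots,v_m\}$, and we predict according to its head. Condition on the multiset of the $m+1$ points. The test point is a uniform element of it, and each choice causing an error corresponds to a different edge leaving $\zeta|_S$. The conditional error probability is thus at most $(15k+10r(\zeta|_S))/(m+1)$. For any $b\in\B$ we have $r(\zeta|_S)\le\sum_{l=0}^m\one[b(v_l)\ne\zeta(v_l)]$. Taking expectations completes the proof.
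\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Apply Lemma~\ref{lem:predict} for $\A$ to every column of $F$, with training points $\xi_1,\dots,\xi_{d2^j}$. The predictions form a matrix $\widetilde F$ with $\E\|\widetilde F-F\|_1\le15\cdot2^{-j}$. Next apply the lemma for $\B$ to every row of $\widetilde F$, with training points $\tau_1,\dots,\tau_{k2^j}$, and call the result $R_j$. This uses only the columns $\tau_l$ of $\widetilde F$, which are determined by $G_j(F)$ and $W$. Since $\widetilde F$ does not depend on $\tau$,
\[
 \E\big[\|R_j-\widetilde F\|_1\mid\xi\big]\le15\cdot2^{-j}+10\|\widetilde F-F\|_1 .
\]
The triangle inequality gives the constant $15+150+15=180$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Let $j$ be the least integer with $724\cdot2^{-j}\le\delta$. Each $f\in\F$ is entrywise within $2^{-j}$ of the average of the matrices $\one[f>q2^{-j}]$, $1\le q\le2^j$. Reconstruct each of them by Proposition~\ref{prop:grid}, with the same $W$, and call the average $R(f)$. Then $\E\|R(f)-f\|_1\le181\cdot2^{-j}\le\delta/4$.

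By Markov's inequality and averaging, there is a value of $W$ for which at least half of the $f\in\Net_\delta$ satisfy $\|R(f)-f\|_1\le\delta/2$. These have distinct reconstructions, and hence distinct thresholded grid values. The grid has at most $\min\{T,k2^j\}$ distinct columns. In each we evaluate $\one[h(x)>s]$ at $d4^j$ pairs $(x,s)$, which by (F1) allows at most $(e4^j)^d$ patterns. Therefore
\[
 \log|\Net_\delta|\le\log2+d\min\{T,k2^j\}\log(e4^j),
\]
and $2^j\le1448/\delta$.
\end{proof}

\subsection{The Entropy Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Write $A_{il}=F(\xi_i,\tau_l)$ and
\[
 u_i=\Ent(A_{il}\mid A_{1l},\dots,A_{i-1,l},W),\qquad
 v_l=\Ent(A_{il}\mid A_{i1},\dots,A_{i,l-1},W).
\]
The indices in each sequence are i.i.d.\ and independent of $F$, so $u_i$ does not depend on $l$ and $v_l$ does not depend on $i$. The chain rule along one column or row, with (F1), gives
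\begin{equation}\label{eq:lines}
 \sum_{i\le d2^L}u_i\le d\log(e2^L)\le d(L+1),\qquad \sum_{l\le k2^L}v_l\le k(L+1).
\end{equation}
Reveal the entries of $G_j(F)$ in lexicographic order. When $A_{il}$ is revealed, the earlier entries of its row and of its column are known, so it contributes at most $\min\{u_i,v_l\}$. Use $u_i$ when $l/k\le i/d$ and $v_l$ otherwise. Then
\[
 \Ent(G_j(F)\mid W)\le\sum_{i\le d2^j}\frac{ki}d\,u_i+\sum_{l\le k2^j}\frac{dl}k\,v_l .
\]
Multiply by $2^{-j}$ and sum over $0\le j\le L$. The sum of $2^{-j}$ over $j\ge0$ with $d2^j\ge i$ is at most $2d/i$, and the corresponding sum for $l$ is at most $2k/l$. The total is thus at most $2k\sum_{i\le d2^L}u_i+2d\sum_{l\le k2^L}v_l$. Now apply \eqref{eq:lines}.
\end{proof}

\subsection{Generalization Bounds}

\begin{lemma}\label{lem:select}
Let $z_1,\dots,z_n$ be independent, and let $(\varphi_u)$ be a finite family of functions with values in $[-1,1]$. Put
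\[
 Z_u=\frac1n\sum_{i=1}^n\big(\E\varphi_u(z_i)-\varphi_u(z_i)\big),\qquad
 V_u=\frac1n\sum_{i=1}^n\E\varphi_u(z_i)^2 .
\]
For every random index $U$, possibly depending on the $z_i$, and every $\lambda\in(0,1]$,
\[
 \E Z_U\le\lambda\,\E V_U+\frac{\Ent(U)}{\lambda n}.
\]
\end{lemma}

\begin{proof}
The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ and independence give $\E\exp(n\lambda Z_u-n\lambda^2V_u)\le1$ for each $u$. If $p$ is the law of $U$, it follows that
\[
 \E\big[p(U)\exp(n\lambda Z_U-n\lambda^2V_U)\big]\le\sum_up(u)=1 .
\]
Take logarithms and use Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\widehat f=\widehat f_\delta$, and for deterministic $f$ put
\[
 \bar\Risk(f)=\frac1{nT}\sum_{i,t}\int\ell(f_t(x_i),y)\,d\rho_t(y|x_i),\qquad Z(f)=\bar\Risk(f)-\widehat\Risk(f).
\]
Because the marginal is common, the $t_i$ remain uniform given the inputs. Hence $\bar\Risk(f)$ is the conditional expectation of $\widehat\Risk(f)$ given the inputs.

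\emph{Reduction to fixed inputs.} Since $h=\int_0^1\one[h>s]\,ds$, (F3) bounds the Rademacher average of $\Hc$ by $O(\sqrt{d/n})$. Symmetrization and Lipschitz contraction, applied to each task separately, give
\[
 \E\sup_{f\in\F}\big(\Risk(f)-\bar\Risk(f)\big)\lesssim\sqrt{d/n}\le\delta .
\]
Fix $f\in\F$, and choose $f'\in\Net_\delta$ within $\delta$ of $f$, using only the inputs. Then $\bar\Risk(\widehat f)\le\widehat\Risk(f')+Z(\widehat f)$ and $\E\,\widehat\Risk(f')=\E\,\bar\Risk(f')\le\Risk(f)+\delta$. It remains to prove $\E Z(\widehat f)\lesssim\delta\Lambda$. From now on we condition on the inputs.

\emph{Reduction to Boolean matrices.} Write $\ell(a,y)=\ell(0,y)+\int_0^1\one[a>s]\,\ell'(s,y)\,ds$ with $|\ell'|\le1$. For a deterministic matrix $g$, define the linear functional
\[
 Z^s(g)=\frac1n\sum_{i=1}^n\Big(\E\big[g(i,t_i)\ell'(s,y_i)\big]-g(i,t_i)\ell'(s,y_i)\Big).
\]
Then $Z(\widehat f)=Z(0)+\int_0^1Z^s(\one[\widehat f>s])\,ds$ and $\E Z(0)=0$. So it suffices to bound $\E Z^s(F)$ for fixed $s$, where $F=\one[\widehat f>s]$. For matrices $g$ with entries in $[-1,1]$, Lemma~\ref{lem:select} applies to $Z^s(g)$ with $z_i=(i,t_i,y_i)$, and its second moment term is at most $\|g\|_2^2$.

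\emph{The chain.} Take $W$ independent of the data, and put
\[
 J=\lfloor\log_2(1/\delta)\rfloor,\qquad L=\min\{J,\lfloor\log_2(T/k)\rfloor\}.
\]
Note that $L+1\lesssim\Lambda$. Define $F_{-1}=\E F$, $F_J=F$, and $F_j=\E[F\mid G_j(F),W]$ for $0\le j<J$. The grids are nested, so this is a martingale. Conditional expectation minimizes squared error, and $\|\cdot\|_2^2=\|\cdot\|_1$ on differences of Boolean matrices. Proposition~\ref{prop:grid} therefore gives
\[
 \E\|F_j-F_{j-1}\|_2^2\le\E\|F-F_{j-1}\|_2^2\le360\cdot2^{-j},\qquad0\le j\le J,
\]
the case $j=0$ being trivial.

Put $H_j=\Ent(G_j(F)\mid W)$ for $j<J$, and $H_J=\Ent(F)\le\log|\Net_\delta|$. Given $W$, the increment $F_j-F_{j-1}$ is a function of $G_j(F)$, or of $F$ when $j=J$. Apply Lemma~\ref{lem:select} to each increment conditionally on $W$. As $\E Z^s(F_{-1})=0$, for any $\lambda_j\in(0,1]$ we obtain
\begin{equation}\label{eq:chain}
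 \E Z^s(F)\le\sum_{j=0}^J\Big(360\,\lambda_j2^{-j}+\frac{H_j}{\lambda_jn}\Big).
\end{equation}
By (F1) applied to the distinct columns of the grid when $j<J$, and by Proposition~\ref{prop:net} when $j=J$,
\begin{equation}\label{eq:crude}
 H_j\lesssim d\min\{T,k2^j\}\,(j+1).
\end{equation}

\emph{Summation.} For $j\le L$ take $\lambda_j=\delta2^j\le1$. Theorem~\ref{thm:entropy}, together with \eqref{eq:crude} for the single term $j=J$ if $L=J$, gives $\sum_{j\le L}2^{-j}H_j\lesssim dk(L+1)$. Since $dk/(\delta n)=\delta$, these terms of \eqref{eq:chain} sum to $O(\delta(L+1))$.

Terms with $L<j\le J$ occur only if $T<k2^{L+1}$. For them take $\lambda_j=\delta2^{(j+L)/2}\le1$. By \eqref{eq:crude}, the $j$-th term is $\lesssim\delta(j+1)2^{-(j-L)/2}$. These terms also sum to $O(\delta(L+1))$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:square}]
Since $\log(ex)\le x$ and $T\ge k$, we have $dk\Gamma/n\le\delta\le1$. In particular $\log(e/\delta)\le\Gamma$. Whichever term attains the minimum defining $\delta$, Proposition~\ref{prop:net} gives $\log|\Net_\delta|\lesssim n\delta$.

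Condition on the inputs. Apply Lemma~\ref{lem:select} with $\lambda=1/8$ and $U=\widehat f_\delta$ to
\[
 \varphi_f(i,t,y)=(f(i,t)-y)^2-(f^*(i,t)-y)^2,\qquad f\in\Net_\delta .
\]
The average mean of $\varphi_f$ is $\|f-f^*\|_2^2$, and $V_f\le4\|f-f^*\|_2^2$. Hence
\[
 \tfrac12\,\E\|\widehat f_\delta-f^*\|_2^2\le\E\big[\widehat\Risk(\widehat f_\delta)-\widehat\Risk(f^*)\big]+\frac{8\log|\Net_\delta|}n .
\]
Some $f'\in\Net_\delta$ has $\|f'-f^*\|_2^2\le\|f'-f^*\|_1\le\delta$. By comparison with $f'$, the first term on the right is at most $\delta$. Thus $\E\|\widehat f_\delta-f^*\|_2^2\lesssim\delta$.

Now remove the conditioning. For each $t$ and $h\in\Hc$,
\[
 (h-f_t^*)^2=\int_0^1\big(\one[h>f_t^*+\sqrt s]+\one[h<f_t^*-\sqrt s]\big)\,ds .
\]
For fixed $s$ and $t$, each of the two families of sets has VC dimension at most $d$. Apply the second part of (F3), integrate over $s$ and average over $t$ to get
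\[
 \E\,\Risk(\widehat f_\delta)-\Risk(f^*)\le2\,\E\|\widehat f_\delta-f^*\|_2^2+O\big(d\log(en/d)/n\big).
\]
Finally $\log(en/d)=\Gamma+\log k\le k\Gamma$, so the last term is $O(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
By (F4) there is an integer $K=\alpha^{-O(k^*)}$, depending only on $\alpha$ and $k^*$, such that for every $f\in\F_{k,k^*}$ some $K$ of the $f_t$, with repetitions allowed, form an $\alpha$-cover of $\{f_1,\dots,f_T\}$ in $L^1(\rho_\X)$. Replace each $f_t$ by a nearest member of the cover. The risk increases by at most $\alpha$. The new predictor lies in $\Hc^T$, and its range is a candidate \eqref{eq:candidates}.

Every candidate has dimension at most $k$. Since $|\C_0|\le\binom K{\le k}\le(K+1)^k$, the number $N$ of candidates satisfies
\[
 \log N\le T\log K+K(K+1)^k .
\]
Apply Theorem~\ref{thm:upper}, with its choice of radius, to the first half of the sample. By Hoeffding's inequality, selection among $N$ predictors on the independent second half adds $O(\sqrt{\log(2N)/n})$ to the expected risk.
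\end{proof}

\section{Lower Bounds}\label{app:lower}

Both constructions use a finite $\X$ with uniform marginal and labels in $\{0,1\}$. A problem is then specified by $\eta(x,t)=\E[2y-1\mid x,t]$. Each construction has $T'\le T$ \emph{types} of task. We assign each type to $\lfloor T/T'\rfloor$ tasks, whose outputs the relation forces to be equal. This accounts for at least half of the tasks. On the others we put $\eta=0$ and let the relation fix the output to a constant. Repeating coordinates and adding constant ones does not increase the dimension of a relation. We bound the average excess risk under a prior, which bounds the worst case from below.

\begin{lemma}\label{lem:moment}
Let a block $Q\subseteq\X\times[T]$ have probability $p$, and take norms and inner products with respect to the uniform distribution on $Q$. Let $\theta$ be a random parameter such that $\eta^\theta$ does not depend on $\theta$ outside $Q$. Let $\theta'$ be an independent copy and $\omega=\ip{\eta^\theta}{\eta^{\theta'}}$. If $g$ is computed from the sample and always satisfies $\|g\|_2\le R$, then
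\[
 \E\ip g{\eta^\theta}\le R\,\big(\E[\omega_+e^{np\omega}]\big)^{1/2},\qquad\omega_+=\max\{\omega,0\}.
\]
\end{lemma}

\begin{proof}
Let $\E_0$ refer to the problem with $\eta$ replaced by zero on $Q$. The likelihood ratio of the sample is $\mathcal L_\theta=\prod_{i:(x_i,t_i)\in Q}(1+(2y_i-1)\eta^\theta(x_i,t_i))$, and $\E_0[\mathcal L_\theta\mathcal L_{\theta'}]=(1+p\omega)^n$. By Cauchy--Schwarz,
\[
 \E\ip g{\eta^\theta}=\E_0\ip g{\E_\theta[\mathcal L_\theta\eta^\theta]}
 \le R\big(\E_0\|\E_\theta[\mathcal L_\theta\eta^\theta]\|_2^2\big)^{1/2}
 =R\big(\E[\omega(1+p\omega)^n]\big)^{1/2}.
\]
It remains to use $0\le1+p\omega\le e^{p\omega}$.
\end{proof}

\subsection{A Construction with $2$-adic Lines}

Fix $L\ge1$. Let $\X_0=\{0,\dots,2^L-1\}^2$, with elements $x=(u,z)$, and let the task types be the words $t\in\{0,1\}^L$. Both sets carry the uniform distribution. A parameter $\theta$ assigns two bits $a_w,b_w$ to each binary word $w$ of length $|w|<L$. Define affine functions with integer coefficients by
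\[
 \phi_\emptyset=0,\qquad\phi_{we}(u)=\phi_w(u)+2^{|w|}(a_wu+b_w+e)\quad(e\in\{0,1\}),
\]
and put $S_w=\{(u,z):z\equiv\phi_w(u)\bmod2^{|w|}\}$. Then $S_\emptyset=\X_0$, and $S_w$ is the disjoint union of $S_{w0}$ and $S_{w1}$. Thus each $x$ lies in $S_{\pi(x)}$ for exactly one word $\pi(x)$ of length $L$.

Let $D(x,t)$ be the length of the longest common prefix of $\pi(x)$ and $t$. Let $\nu$ be the $2$-adic valuation on $\mathbb Q$, with $\nu(0)=\infty$. Since $\phi_t\equiv\phi_w\bmod2^{|w|}$ for every prefix $w$ of $t$,
\begin{equation}\label{eq:depth}
 D(x,t)=\min\{L,\nu(z-\phi_t(u))\}.
\end{equation}
Define $f^\theta_t(x)=\one[D(x,t)\text{ is even}]$. Let $\C_0$ be the set of all output vectors $f^\theta(x)$. Let $\Hc_0$ consist of all the functions $f^\theta_t$ and the zero function.

\begin{lemma}\label{lem:vc}
For every $L$, the VC dimension of $\C_0$ is at most $2$ and that of $\Hc_0$ is at most $25$.
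\end{lemma}

\begin{proof}
Three distinct words of length $L$ can be named $t,t',t''$ so that $t''$ does not extend the longest common prefix $w$ of $t$ and $t'$. If $f^\theta_t(x)\ne f^\theta_{t'}(x)$, then $\pi(x)$ extends $w$, and this determines $D(x,t'')$. So $\C_0$ does not shatter the three words.

For $\Hc_0$ we use the ultrametric identity
\begin{equation}\label{eq:ultra}
 \nu(v)=\min\{\nu(v'),\nu(v-v')\}\qquad\text{whenever }\nu(v)\le\nu(v').
\end{equation}
Fix $m$ points $(u_i,z_i)$. For integers $A,B$, put $v_i=z_i-Au_i-B$ and $D_i=\min\{L,\nu(v_i)\}$. By \eqref{eq:depth}, it suffices to count the parity patterns of $(D_i)_{i\le m}$.

Choose $p$ maximizing $\nu(v_p)$ and put $r=D_p$. By \eqref{eq:ultra}, $D_i=\min\{r,\nu(v_i-v_p)\}$. For $i$ with $u_i\ne u_p$, put $\sigma_i=(z_i-z_p)/(u_i-u_p)$ and $\alpha_i=\nu(u_i-u_p)\ge0$, so that
\[
 \nu(v_i-v_p)=\alpha_i+\nu(\sigma_i-A).
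\]
Among these indices choose $q$ maximizing $\nu(\sigma_q-A)$, and put $s=\min\{L,\nu(\sigma_q-A)\}$. If there are none, take $q=p$ and $s=0$. A second use of \eqref{eq:ultra}, with $r\le L$, gives
\[
 D_i=\min\{r,\ s+\alpha_i,\ \gamma_i\},\qquad\gamma_i=\alpha_i+\nu(\sigma_i-\sigma_q).
\]
The first formula also holds when $u_i=u_p$, with $\alpha_i=\infty$ and $\gamma_i=\nu(z_i-z_p)$.

The numbers $\alpha_i,\gamma_i$ depend on $(A,B)$ only through $(p,q)$. Given $(p,q)$, each of the sets
\[
 \{i:r\le\gamma_i\},\qquad\{i:s+\alpha_i\le\gamma_i\},\qquad\{i:r-s\le\alpha_i\}
\]
depends monotonically on one number, so takes at most $m+1$ values. The three sets identify a term attaining each minimum. Together with the parities of $r$ and $s$, they determine the pattern. Thus $\Hc_0$ has at most $4m^2(m+1)^3+1$ traces, which is less than $2^m$ for $m=26$.
\end{proof}

We now define the labels. For $|w|<L$, let $\chi^\theta_w=\one_{S_{w0}}-\one_{S_{w1}}$. Let $\psi_w(t)$ be the Haar function equal to $1$ if $t$ extends $w0$, to $-1$ if $t$ extends $w1$, and to $0$ otherwise. For $0<\beta\le2^{-L}$ put
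\[
 \eta^\theta(x,t)=-\beta\sum_{|w|<L}(-2)^{|w|}\,\chi^\theta_w(x)\,\psi_w(t).
\]

\begin{lemma}\label{lem:signal}
We have $|\eta^\theta|\le1$, $f^\theta=\one[\eta^\theta>0]$, and $\|\eta^\theta\|_1\ge\beta\max\{1,L/2\}$.
\end{lemma}

\begin{proof}
The sum $\sum_{|w|=j}\chi_w^\theta\psi_w$ equals $1$, $-1$ or $0$ according as $D>j$, $D=j$ or $D<j$. Hence $|\eta^\theta|\le\beta(2^L-1)\le1$, and
\[
 \eta^\theta=\beta\,\frac{4(-2)^D-1}3\quad\text{if }D<L,\qquad
 \eta^\theta=\beta\,\frac{(-2)^L-1}3\quad\text{if }D=L .
\]
In both cases the sign is $(-1)^D$. For $j<L$, the event $D=j$ has probability $2^{-j-1}$, and on it $|\eta^\theta|\ge\beta2^j$. Thus $\|\eta^\theta\|_1\ge\beta L/2$. If $L=1$, then $|\eta^\theta|=\beta$ everywhere.
\end{proof}

The $L^1$ norm of the signal grows with $L$. The next lemma shows that the correlation between two random signals does not.

\begin{lemma}\label{lem:overlap}
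Let $N$ be the number of words $w$, $|w|<L$, such that $\theta$ and $\theta'$ agree at every prefix of $w$, including $\emptyset$ and $w$. Then $\ip{\eta^\theta}{\eta^{\theta'}}\le\beta^2N$. Moreover, there is a universal $c_0\in(0,1)$ such that $\E[Ne^{c_0N}]\le16/25$ for independent uniform $\theta,\theta'$.
\end{lemma}

\begin{proof}
The $\psi_w$ are orthogonal, with $\|\psi_w\|_2^2=2^{-|w|}$. Therefore
\[
 \ip{\eta^\theta}{\eta^{\theta'}}=\beta^2\sum_{|w|<L}2^{|w|}\ip{\chi_w^\theta}{\chi_w^{\theta'}}.
\]
Fix $w$ of length $j$, and write $w|i$ for its prefix of length $i$. The two versions of $\phi_{w0}$ differ by $Au+B$, where
\[
 A=\sum_{i=0}^j2^i(a_{w|i}-a'_{w|i}),\qquad B=\sum_{i=0}^j2^i(b_{w|i}-b'_{w|i}).
\]
Averaging over $z$ first gives, with congruences modulo $2^{j+1}$,
\[
 2^j\ip{\chi_w^\theta}{\chi_w^{\theta'}}=\Prob_u(Au+B\equiv0)-\Prob_u(Au+B\equiv2^j).
\]
If $A\not\equiv0$, then $Au$ is uniform on a nontrivial subgroup of $\mathbb Z/2^{j+1}\mathbb Z$. Every such subgroup contains $2^j$, so the two probabilities are equal. The difference is therefore positive only if $A\equiv B\equiv0$, in which case it is $1$. By uniqueness of binary expansions, this happens exactly when $\theta$ and $\theta'$ agree at all prefixes of $w$. The first claim follows.

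The parameters agree at each word independently with probability $1/4$. Hence $\E N=\sum_{j<L}2^j4^{-j-1}\le1/2$. Conditioning on the root shows that $m_L=\E(4/3)^N$ satisfies $m_0=1$ and
\[
 m_L=\tfrac34+\tfrac13m_{L-1}^2 .
\]
By induction $m_L\le3/2$. Since $e^{1/8}<4/3$, the quantity $\E[N^2e^{N/8}]$ is bounded by a universal constant. For $c_0\le1/8$ we have $\E[Ne^{c_0N}]\le\frac12+c_0\E[N^2e^{N/8}]$, which is at most $16/25$ when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d'=\lfloor d/25\rfloor$, $k'=\lfloor k/2\rfloor$, and
\[
 L=\Big\lfloor\log_2\min\Big\{\frac T{k'},\sqrt{\frac n{d'k'}}\Big\}\Big\rfloor,\qquad
 \beta=\sqrt{\frac{c_0d'k'}n}.
\]
As $T/k'\ge2$ and $n/(d'k')\ge50$, we have $L\ge1$ and $L\gtrsim\Lambda$. Also $k'2^L\le T$ and $\beta\le2^{-L}$.

Take $\X=[d']\times\X_0$ and the task types $[k']\times\{0,1\}^L$. The remaining tasks have output $0$. Let $\Hc$ consist of the functions that lie in $\Hc_0$ on each copy of $\X_0$, and let $\C$ require the outputs to lie in $\C_0$ on each copy of $\{0,1\}^L$. By Lemma~\ref{lem:vc}, the dimensions are at most $25d'\le d$ and $2k'\le k$.

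The pairs $(x,t)$ whose task has a type form $d'k'$ blocks. Each has probability $p\le1/(d'k')$, and together they have probability at least $1/2$. On each block use $\eta^\theta$ with an independent uniform parameter $\theta$. The corresponding $f^\theta$ combine to an element $f^*\in\F$, which is Bayes optimal by Lemma~\ref{lem:signal}.

Let $g=2\widehat f-1$, so $|g|\le1$. The conditional loss at $(x,t)$ is $(1-g\eta)/2$, so the average excess loss on a block is $\frac12(\|\eta^\theta\|_1-\ip g{\eta^\theta})$. Condition on the parameters of the other blocks. Since $np\beta^2\le c_0$, Lemmas~\ref{lem:moment} and~\ref{lem:overlap} give
\[
 \E\ip g{\eta^\theta}\le\beta\big(\E[Ne^{c_0N}]\big)^{1/2}\le\tfrac45\beta .
\]
By Lemma~\ref{lem:signal}, the expected excess loss on each block is at least
\[
 \tfrac\beta2\big(\max\{1,L/2\}-\tfrac45\big)\ge\frac{\beta L}{20}.
\]
Outside the blocks the excess loss is zero. The average excess risk is therefore at least $\beta L/40\gtrsim\sqrt{dk/n}\,\Lambda$.
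\end{proof}

\subsection{The Square Loss}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:square}]
Put $M=\lceil256/\delta\rceil$ and $m=\min\{\lfloor T/k\rfloor,M\}$. Take $\X=[d]\times[2M]$ and the task types $[k]\times[m]$. The remaining tasks have output $1/2$. For each $(a,b)\in[d]\times[k]$, draw an independent uniform injection $\sigma_{ab}:[m]\to[2M]$, and let the labels be Bernoulli with mean
\[
 f^*_{(b,j)}(a,i)=\tfrac12+\tfrac14\,\one[\sigma_{ab}(j)=i].
\]
Let $\Hc$ consist of the functions with values in $\{1/2,3/4\}$ that equal $3/4$ at most once on each set $\{a\}\times[2M]$. Define $\C$ in the same way using the sets of types $\{b\}\times[m]$. Their dimensions are at most $d$ and $k$, and $f^*\in\F$.

We first record two numerical bounds. Write $\bar n=n/(dk)=e^{\Gamma-1}$. If $m=M$, then $mM\ge256^2/\delta^2\ge128\,\bar n/\Gamma$. Otherwise $mM\ge128\,T/(k\delta)\ge128\,\bar n/\Gamma$. Also $M\ge256\sqrt{\bar n/\Gamma}$, and $\log\Gamma\le\Gamma/2$ then gives $\log M\ge\Gamma/4$. Since $M\ge256$, we conclude that
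\begin{equation}\label{eq:numeric}
 \exp\Big(\frac{\bar n}{8mM}\Big)\le e^{\Gamma/1024}\le\sqrt M\le\frac M{16}.
\end{equation}

Consider the block formed by the inputs $\{a\}\times[2M]$ and the tasks of type $(b,j)$. It has probability $p\le1/(dkm)$. Condition on all values of the injections except $\theta=\sigma_{ab}(j)$, which is then uniform on at least $M$ positions. On the block, $\eta^\theta=\frac12\one[i=\theta]$ has squared norm $R^2=1/(8M)$. The overlap $\omega$ equals $R^2$ with probability at most $1/M$, and is zero otherwise.

Let $g$ be the projection of $2\widehat f-1$ onto the $L^2$ ball of radius $R$ on this block. The projection does not increase the distance to $\eta^\theta$. Since $npR^2\le\bar n/(8mM)$, Lemma~\ref{lem:moment} and \eqref{eq:numeric} give $\E\ip g{\eta^\theta}\le R^2/4$. Consequently, on the block,
\[
 4\,\E\|\widehat f-f^*\|_2^2\ge\E\|g-\eta^\theta\|_2^2\ge R^2-2\,\E\ip g{\eta^\theta}\ge\frac1{16M}.
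\]
The blocks are disjoint and have total probability at least $1/2$. The average excess risk is thus at least $1/(128M)\gtrsim\delta$.
\end{proof}

\end{document}
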